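\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\begin{flushleft}
{\Large\bf Axioms for Clustering Simple Unweighted Graphs in Polynomial Time: possibility, approximation, and the need for randomness}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Willson and Warnow posed seven axioms for clustering simple unweighted graphs and proved that exact optimization under the Constant Potts Model (CPM) satisfies all of them. That optimization problem is NP-hard, and its connectivity guarantee weakens as the resolution parameter $\gamma$ decreases. Here we give a method that satisfies all seven axioms and runs in time $O(|V|\log|V|+|E|^{3/2})$. Each of its clusters with $n\ge2$ vertices has minimum cut at least $(1-\varepsilon)(n-1)$, for any chosen $\varepsilon\in[0,1/4]$. The method makes random choices, but these properties hold for every outcome. For each fixed $\gamma\in(0,1)$ and suitable $\varepsilon$, its expected CPM cost is within a constant factor of the optimum. We also show that this approximation needs randomness. Under the Almost-Exponential Time Hypothesis, no deterministic polynomial-time method with a constant approximation ratio satisfies Standard Consistency. At the highest resolutions the separation needs only $\mathrm{P}\ne\mathrm{NP}$: our method has expected ratio $18$, while no deterministic, consistent, polynomial-time method has ratio $|V|^{1-\delta}$.

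\section*{Author summary}
Seven natural requirements on graph clustering are known to be compatible, but the method known to meet them solves an intractable problem. We show that they can be met efficiently, with stronger guarantees on well-connectedness and on finding small communities, while staying within a constant factor of the intractable optimum on average. We also prove a computational counterpart of Kleinberg's impossibility theorem: under a complexity assumption, a deterministic method cannot be fast, consistent, and approximately optimal all at once.

\section*{Introduction}
A graph clustering method takes a network and partitions its vertices into communities. Axioms offer a way to compare such methods without benchmark data. For distance-based clustering, Kleinberg \cite{K} showed that three natural axioms are incompatible. For simple unweighted graphs, Willson and Warnow \cite{WW} reached the opposite conclusion. Their main theorem \cite[Theorem 3]{WW} says that exact optimization under the Constant Potts Model \cite{TVN}, written CPM($\gamma$), satisfies seven axioms covering richness, consistency, well-connectedness, and the resolution limit. Every other method they examined fails at least two.

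This leaves open whether the axioms can be met by a method that is both efficient and accurate. Optimizing CPM($\gamma$) is NP-hard already at $\gamma=1/2$, where it is correlation clustering \cite{BBC}. Good approximation algorithms exist, but the proofs in \cite{WW} use exact optimality and do not transfer to them. In addition, \cite{WW} shows that CPM has no connectivity guarantee valid for all $\gamma$.

We strengthen the possibility theorem of \cite{WW} with a method that we call Triangle Growth. It satisfies the seven axioms in polynomial time, and its connectivity and resolution guarantees do not deteriorate as $\gamma\to0$. In expectation it approximates the CPM optimum within a constant factor for each fixed $\gamma$, and it approximately recovers every nearly isolated near-clique. We then show that a deterministic method with the same properties would solve hard clique problems.

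\section*{Background}
A \emph{network} $N=(V,E)$ is a finite simple graph whose vertices are labelled by positive integers. A \emph{method} $M$ assigns to each network one partition $M(N)$ of $V$.

\subsection*{The CPM clustering problem}
For a clustering $\Gamma$, let $\cut(\Gamma)$ count the edges between clusters and let $\miss(\Gamma)$ count the non-adjacent pairs inside clusters. For $0<\gamma<1$ put
\[
\cost_\gamma(\Gamma)=(1-\gamma)\cut(\Gamma)+\gamma\miss(\Gamma)
=(1-\gamma)|E|-\sum_{C\in\Gamma}\left[e_C-\gamma\binom{|C|}{2}\right],
\]
where $e_C$ is the number of edges in $C$. The sum is the CPM score, so CPM($\gamma$) minimizes $\cost_\gamma$. We write $\opt_\gamma$ for the minimum. This cost is the standard LambdaCC objective of \cite{VGW}, and our approximation ratios refer to it.

When $\gamma>|E|/(|E|+1)$, the problem becomes \emph{Cluster Deletion}: minimize $\cut(\Gamma)$ over partitions into cliques \cite[Corollary 4]{VGW}. We write $\opt_{\rm CD}$ for that minimum.

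\subsection*{The axioms of Willson and Warnow}
\begin{itemize}
\item \textbf{Richness.} Every partition of every vertex set is the output on some network.
\item \textbf{Standard Consistency.} The output is unchanged when edges are added inside its clusters or deleted between its clusters.
\item \textbf{Refinement Consistency.} The same, except that added edges may cause a cluster to split.
\item \textbf{Inter-edge Consistency.} The same, for deletions only.
\item \textbf{Connectivity.} For some non-negative, non-decreasing, unbounded function $f$, every output cluster with $n\ge2$ vertices has minimum edge cut greater than $f(n)$.
\item \textbf{Pair-of-Cliques.} For all large enough $n$, if a component consists of two $n$-cliques joined by one edge, then both cliques are output clusters.
\item \textbf{Fixed Point.} For every $\mathcal D\subseteq M(N)$, the output on the subnetwork induced by $\bigcup\mathcal D$ is $\mathcal D$.
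\end{itemize}

\subsection*{The Resolution Limit}
Modularity can overlook obvious communities, such as the cliques in a long ring of cliques \cite{FB}. Pair-of-Cliques tests one such situation, and \cite{WW} asks for a broader treatment. We use the following measure of how obvious a community is.

Let $K\subseteq V$ be nonempty. The \emph{partners} of $v\in K$ are its non-neighbors in $K\setminus\{v\}$ and its neighbors outside $K$. Let $d(v)$ be their number. For an output $\Gamma$, put
\[
D(K)=\sum_{v\in K}d(v),\qquad \err(K)=\min_{C\in\Gamma}|C\mathbin{\triangle}K|.
\]
Thus $D(K)=0$ exactly when $K$ is a complete component. A method without a resolution limit should have small $\err(K)$ whenever the average $D(K)/|K|$ is small.

\subsection*{Well-connectedness}
If a CPM($\gamma$)-optimal cluster with $n$ vertices is split into $A$ and $B$, then at least $\gamma|A||B|$ edges cross \cite{TWV}. Its minimum cut is therefore at least $\gamma(n-1)$ \cite{WW}. These are the bounds against which we compare.

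\section*{Our clustering method}
Fix $0\le\varepsilon\le1/4$ and put $\eta=\varepsilon/10$. A \emph{marking} gives a number $r(v)\in(0,1]$ to each label and a number $t(z,v)\in(0,1]$ to each ordered pair of labels. Ties are broken by label. In a \emph{random marking} all these numbers are independent and uniform. The marking is chosen once, independently of the input, and each marking defines a method TG($\varepsilon$). Setting all marks to $1$ gives a fully deterministic algorithm.

\paragraph{Triangle Growth, TG($\varepsilon$).}
\begin{enumerate}
\item Visit the vertices in increasing order of $r$, skipping those already clustered. Let $z$ be the current vertex.
\begin{itemize}
\item If $z$ forms no triangle with two \emph{waiting} vertices, then $z$ starts waiting.
\item Otherwise take the first waiting pair $x,y$ that forms a triangle with $z$. We say that $z$ \emph{opens} a cluster with \emph{seed} $S=\{x,y,z\}$. Its \emph{candidate set} $Y$ consists of the unvisited, unclustered vertices adjacent to all of $S$. Form the cluster $\mathrm{Grow}(S,Y)$. The vertices $x,y$ stop waiting.
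\end{itemize}
\item Go through the edges among the vertices still waiting, in order, and build a matching greedily. Matched pairs become clusters, and the remaining vertices become singletons.
\end{enumerate}
Pairs are ordered lexicographically by the visiting order.

\paragraph{The procedure $\mathrm{Grow}(S,Y)$.}
Order $Y$ by increasing $t(z,\cdot)$. The \emph{level} of $v\in Y$ is the integer $i\ge0$ with
\[
(1+\eta)^{-i-1}<t(z,v)\le(1+\eta)^{-i}.
\]
If $\eta=0$, all levels are $0$. Let $Y_i$ be the set of candidates at level $i$. Start with $C=S$ and a counter $u=1$, and treat the levels from the highest down to $0$. At level $i$, put
\[
k=|C|,\qquad b=\lceil(1+\eta)\eta k\rceil,\qquad
P=\{v\in Y_i: v\text{ has at most }\eta k\text{ non-neighbors in }C\}.
\]
Choose a \emph{batch} by the first rule that applies.
\begin{itemize}
\item \textbf{Closed.} If $u>\eta k$, the batch is empty.
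\item \textbf{Overflow.} If $|P|\ge b$, the batch is the first $b$ vertices of $P$, and $u$ increases by $b$.
\item \textbf{Pass.} If every vertex of $C$ has at least $(1-3\eta)\eta k$ neighbors in $P$, the batch is $P$.
\item \textbf{Fail.} Otherwise the batch is empty.
\end{itemize}
Add the batch to $C$. Then \emph{scan} the rest of $Y_i$ in order, adding each vertex that is adjacent to all of the current $C$. After level $0$, return $C$.

An empty level changes nothing, because $b\ge1$ whenever the Closed rule does not apply. Every vertex admitted at a level belongs to that level's set $P$. If $\varepsilon=0$, only the scan admits vertices, so all clusters are cliques.

The reason for these rules is as follows. Inside a large near-clique, a level usually holds about $\eta k$ candidates. The definition of $P$ makes newcomers well attached to the cluster, and the Pass test makes old members well attached to the newcomers. After a failed test, only fully attached vertices are admitted. No edge between them and the old members can then be added, so the failure cannot be undone by a change that consistency allows. Unusually crowded levels are handled by Overflow, and the counter limits how many vertices enter this way.

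\begin{table}[ht]
\centering\small
\caption{\textbf{Comparison of guarantees.} The minimum cut is for a cluster with $n\ge2$ vertices. ``Clique size'' is the size from which Pair-of-Cliques holds. The last three ratios hold in expectation.}
\begin{tabular}{l|ccccc}
\hline
Method & Seven axioms & Time & Minimum cut & Clique size & Ratio\\
\hline
CPM($\gamma$) \cite{WW} & \checkmark & NP-hard ($\gamma=\frac12$) & $\gamma(n-1)$ & $\ge\gamma^{-1/2}$ & $1$\\
Pivot \cite{ACN} & - & polynomial & $1$ & - & $3$ ($\gamma=\frac12$)\\
TG($\varepsilon$), $\varepsilon>0$ & \checkmark & polynomial & $(1-\varepsilon)(n-1)$ & $3$ & $O_\varepsilon(1/\gamma)$ ($\gamma\le1-2\varepsilon$)\\
TG($0$) & \checkmark & polynomial & $n-1$ & $3$ & $18$ (Cluster Deletion)\\
\hline
\end{tabular}
\end{table}

\section*{Results}
One probabilistic lemma is proved in the Appendix. All other proofs are given here.

\subsection*{Theory for Triangle Growth}
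\begin{theorem}\label{main}
Let $0\le\varepsilon\le1/4$. For \emph{every} marking the following hold.
\begin{enumerate}
\item[(a)] TG($\varepsilon$) satisfies all seven axioms. It runs in time $O(|V|\log|V|+|E|^{3/2})$, counting operations on marks at unit cost.
\item[(b)] Every cluster with $n\ge2$ vertices has minimum cut at least $(1-\varepsilon)(n-1)$. Every split of a cluster into $A$ and $B$ is crossed by at least $(1-2\varepsilon)|A||B|$ edges.
\item[(c)] Every clique that has at least three vertices and contains all the triangles meeting it is an output cluster.
\end{enumerate}
For every fixed network and a random marking, the output $\Gamma$ also satisfies the following, with a constant $c_\varepsilon=O(\varepsilon^{-12})$.
\begin{enumerate}
\item[(d)] If $\varepsilon>0$, then $\Ex\,\err(K)\le c_\varepsilon D(K)/|K|$ for every nonempty $K\subseteq V$.
\item[(e)] If $\varepsilon>0$, then $\Ex\,\cost_\gamma(\Gamma)\le(1+2c_\varepsilon/\gamma)\opt_\gamma$ for every $0<\gamma\le1-2\varepsilon$.
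\item[(f)] If $\varepsilon=0$, then all clusters are cliques and $\Ex\,\cut(\Gamma)\le18\opt_{\rm CD}$.
\end{enumerate}
\end{theorem}

Given any $\gamma\in(0,1)$, take $\varepsilon=\min\{1/4,(1-\gamma)/2\}$. Then (e) gives a constant ratio, and (b) implies both cut bounds known for CPM($\gamma$). We prove the theorem through a series of lemmas, beginning with those that hold for every marking.

\begin{lemma}\label{cliques}
Part (c) holds, and every complete component is an output cluster. Hence TG($\varepsilon$) satisfies Richness and Pair-of-Cliques.
\end{lemma}
\begin{proof}
Let $A$ be a clique as in (c). If a cluster with seed $S$ contains some $a\in A$, then $S\cup\{a\}$ is a clique, so $S\subseteq A$. Thus no vertex of $A$ is clustered before the third vertex of $A$ is visited. The first two vertices wait, and the third opens a cluster with them. The candidates are exactly the other vertices of $A$, and the scan admits any that a batch does not.

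This covers complete components with at least three vertices. Smaller ones meet no triangle and are returned by Step 2. Richness follows by turning each part of a given partition into a complete component. In a Pair-of-Cliques component the joining edge lies in no triangle, so (c) applies once the cliques have three vertices.
\end{proof}

\begin{lemma}\label{stable}
Suppose that $\mathrm{Grow}(S,Y)$ returns $C^*$ in $N$, and let $C^*\setminus S\subseteq Y'\subseteq Y$. Let $N'$ contain every edge of $N$ inside $C^*$, and have no new edge between $C^*$ and $Y'\setminus C^*$. Then $\mathrm{Grow}(S,Y')$, with the same marks, returns $C^*$ in $N'$.
\end{lemma}
\begin{proof}
We show by induction that both runs enter each level with the same $C$ and $u$. Fix a level, let $P$ and $P'$ be the sets computed in the two runs, and let $A$ be the set admitted at this level in $N$. In $N'$, vertices of $A$ lose no neighbors in $C$, and the other candidates of the level gain none. Therefore $A\subseteq P'\subseteq P$. Now consider the rule applied in $N$.

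\emph{Closed.} This rule depends only on $u$ and $k$, so it applies in $N'$.

\emph{Overflow.} The first $b$ vertices of $P$ lie in $A$, so they are also the first $b$ vertices of $P'$.

\emph{Pass.} Here $P\subseteq A$, so $P'=P$. No edge between $C$ and $P$ is lost, and the test passes again.

\emph{Fail.} We have $|P'|\le|P|<b$. Every vertex of $A$ was admitted by the scan, so it is already adjacent to all of $C$ in $N$. Hence $N'$ has no new edge between $C$ and $P'$, and the test fails again.

So the batches and the counters agree. In the scan, a vertex admitted in $N$ keeps its edges to the current cluster. A vertex refused in $N$ lies outside $C^*$, so it keeps a non-neighbor in the current cluster. The scans therefore agree step by step.
\end{proof}

\begin{lemma}\label{consistent}
TG($\varepsilon$) satisfies the three Consistency axioms and the Fixed Point axiom.
\end{lemma}
\begin{proof}
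Let $\Gamma$ be the output on $N$, let $\mathcal D\subseteq\Gamma$, and put $V'=\bigcup\mathcal D$. Obtain $N'$ from the subnetwork induced by $V'$ by adding edges inside clusters and deleting edges between clusters. All four axioms follow if the output on $N'$ is $\mathcal D$.

Call a vertex \emph{active} if it is unclustered when its turn comes in the run on $N$. Two active vertices in one cluster belong to its seed or form a matched pair, so they are adjacent in $N$. Hence $N'$ has no new edge between active vertices.

We claim that after each turn of Step 1, every vertex of $V'$ has the same status in both runs: untouched, waiting, or in a specified cluster. The turn of a vertex outside $V'$ affects no vertex of $V'$. So consider the turn of $z\in V'$. If $z$ is skipped in $N$, it is skipped in $N'$. If it waits in $N$, it waits in $N'$, because no new triangle of active vertices exists.

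Suppose that $z$ opens a cluster $C^*$ with seed $S$ and candidate set $Y$ in $N$. Then $C^*\subseteq V'$ and the triangle $S$ survives in $N'$. No new triangle is available, so $S$ is chosen again. The new candidate set $Y'$ contains $C^*\setminus S$. It is contained in $Y$, since no edge leaving $C^*$ was added. Lemma~\ref{stable} gives the same cluster, which proves the claim.

In Step 2, the matching edges chosen in $N$ that lie in $V'$ are all present in $N'$. Any other edge of $N'$ between waiting vertices was refused in $N$ because it met an earlier matching edge. That matching edge is a cluster meeting $V'$, so it lies in $V'$. By induction on the edge order, the two matchings agree on $V'$.
\end{proof}

\begin{lemma}\label{dense}
In a cluster with $n$ vertices, every vertex has at most $\varepsilon(n-1)$ non-neighbors. Part (b) holds, and TG($\varepsilon$) satisfies Connectivity with $f(n)=n/4$.
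\end{lemma}
\begin{proof}
The first statement is clear for the clusters of Step 2. Let $c$ belong to a grown cluster. Seed vertices are adjacent to all other members, and a vertex admitted by a scan is adjacent to all earlier members. So each non-neighbor of $c$ is of one of four kinds. In each case $k\le n-1$ denotes the size of the cluster at the start of the relevant level.
\begin{itemize}
\item It was admitted before the level of $c$, and $c$ is in a batch. There are at most $\eta k$ of these, since $c\in P$.
\item It is in the same batch as $c$. There are at most $b-1\le2\eta k$ of these.
\item It is in a later Pass batch $P$. Then $|P|<(1+\eta)\eta k$, so $c$ is adjacent to at least a fraction $(1-3\eta)/(1+\eta)\ge1-4\eta$ of $P$. All such batches together contribute at most $4\eta(n-1)$.
\item It is in a later Overflow batch. Just before the last Overflow, the earlier Overflow batches have total size $u-1\le\eta k-1$. All of them together have size at most $\eta k-1+b\le3\eta k$.
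\end{itemize}
The total is at most $10\eta(n-1)=\varepsilon(n-1)$.

A cut whose smaller side has $a$ vertices is thus crossed by at least $g(a)=a(n-a-\varepsilon(n-1))$ edges. Since $n-1\le2(n-a)$, we have $g(a)\ge(1-2\varepsilon)a(n-a)$. For $2\le a\le n/2$ we have $n-a-1\ge(n-1)/4$, and so
\[
g(a)-g(1)=(a-1)\bigl(n-a-1-\varepsilon(n-1)\bigr)\ge0.
\]
Finally, $g(1)=(1-\varepsilon)(n-1)>n/4$ for $n\ge2$.
\end{proof}

\begin{lemma}\label{time}
TG($\varepsilon$) runs in time $O(|V|\log|V|+|E|^{3/2})$.
\end{lemma}
\begin{proof}
All triangles can be listed in time $O(|V|+|E|^{3/2})$ \cite{CN}. Store each with its last vertex, and inspect this list at that vertex's turn. The candidates of $z$ are neighbors of $z$, so sorting the vertices, the edges, and all candidate sets takes time $O(|V|\log|V|+|E|\log|E|)$.

Within Grow, skip empty levels. When a vertex enters $C$, record it at each of its neighbors in $Y$. These records and their counts determine $P$, the Pass test, and the scan. Apart from sorting, a cluster therefore costs time proportional to the sum of the degrees of its members.
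\end{proof}

This proves (a), (b), and (c). From now on the marking is random. The next lemma shows that a good community is likely to get its own seed. The one after it shows that Grow then loses few candidates.

\begin{lemma}\label{seed}
Let $K\subseteq V$ have $n\ge3$ vertices and put $D=D(K)$. Let $T$ be the first three vertices of $K$ in the visiting order, and let $z$ be the third. Call a vertex \emph{early} if it comes no later than $z$. Let $R$ be the set of vertices of $K$ with an early partner, and let $F$ be the event $T\cap R\ne\emptyset$. Then
\[
\Ex\,d(z)=D/n,\qquad \Ex|R|\le3D/n,\qquad \Pr(F)\le9D/n^2.
\]
Outside $F$, the vertex $z$ opens a cluster with seed $T$, and its candidate set satisfies $Y\supseteq K\setminus(R\cup T)$ and $|Y\setminus K|\le d(z)$.
\end{lemma}
\begin{proof}
The vertex $z$ is uniform in $K$. Let $w$ be a partner of $v$. If $w\in K$, then $w$ is early with probability $3/n$, and both $v$ and $w$ lie in $T$ with probability $6/(n(n-1))\le9/n^2$. If $w\notin K$, then $w$ is early with probability $3/(n+1)$, independently of the event $v\in T$. Summing over the $D$ pairs $(v,w)$ gives the two inequalities.

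Every early neighbor of a vertex $v\in K\setminus R$ lies in $T$. If $v$ belonged to a cluster opened before the turn of $z$, then each seed vertex of that cluster would precede $z$ and be equal or adjacent to $v$. All three would lie in the two-element set $T\setminus\{z\}$, which is impossible. So all of $K\setminus R$ is unclustered when the turn of $z$ comes.

Outside $F$, the set $T$ is a triangle, its first two vertices are waiting, and they are the only earlier neighbors of $z$. Hence $T$ is the seed. The vertices of $K\setminus(R\cup T)$ have no partner in $T$, so they are candidates. Every candidate outside $K$ is a partner of $z$.
\end{proof}

The marks $t(z,\cdot)$ are not read before $z$ opens its cluster. They are therefore independent and uniform conditionally on the visiting order and on the run up to that moment.

\begin{lemma}\label{growth}
Let $\varepsilon>0$. Fix a seed and a nonempty candidate set $Y$ containing $h$ non-adjacent pairs. The expected number of candidates not admitted by Grow is at most $a_\varepsilon h/|Y|$, where $a_\varepsilon=O(\varepsilon^{-12})$.
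\end{lemma}

The proof is in the Appendix.

\begin{lemma}\label{recover}
Part (d) holds with $c_\varepsilon=365+2a_\varepsilon$.
\end{lemma}
\begin{proof}
Put $n=|K|$ and $D=D(K)$. If $D=0$, apply Lemma~\ref{cliques}. For any $v\in K$, Lemma~\ref{dense} shows that the cluster containing $v$ has at most $\frac43(n-1+d(v))$ other vertices. Hence
\begin{equation}\label{crude}
\err(K)\le3n+2d(v).
\end{equation}
If $n\le11$ and $D\ge1$, choose $v$ with $d(v)\le D/n$ to get $\err(K)\le365D/n$.

Let $n\ge12$ and use the notation of Lemma~\ref{seed}. Call the visiting order \emph{bad} if $F$ occurs or $|R|>n/4$. By Markov's inequality this has probability at most $21D/n^2$. For a bad order, use (\ref{crude}) with $v=z$.

For any other order, $|Y|\ge n-n/4-3\ge n/2$, and $Y$ contains at most $D/2+d(z)|Y|$ non-adjacent pairs. By Lemma~\ref{growth}, the number $L$ of candidates not admitted has conditional expectation at most $a_\varepsilon(D/n+d(z))$. The cluster opened by $z$ shows that $\err(K)\le|R|+L+d(z)$. Combining the two cases,
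\[
\Ex\,\err(K)\le3n\cdot\frac{21D}{n^2}+2\,\Ex\,d(z)+\Ex|R|+\frac{2a_\varepsilon D}{n}
\le(68+2a_\varepsilon)\frac Dn.\qedhere
\]
\end{proof}

For the last two parts, let $\sep(K)$ count the pairs of vertices of $K$ that the output $\Gamma$ separates.

\begin{lemma}
Part (e) holds.
\end{lemma}
\begin{proof}
Let $Q$ be an optimal clustering, and let $\Lambda$ be the common refinement of $\Gamma$ and $Q$. Apply (b) to each part of $\Lambda$ inside its cluster of $\Gamma$, and sum. This shows that among the pairs joined by $\Gamma$ and separated by $\Lambda$, at least a fraction $1-2\varepsilon\ge\gamma$ are edges. So passing from $\Gamma$ to $\Lambda$ does not lower the cost. Passing from $Q$ to $\Lambda$ raises the cost by at most $1-\gamma$ per separated pair. Therefore
\[
\cost_\gamma(\Gamma)\le\cost_\gamma(\Lambda)\le\cost_\gamma(Q)+(1-\gamma)\sum_{K\in Q}\sep(K).
\]
Since $\sep(K)\le|K|\err(K)$, part (d) gives $\Ex\,\sep(K)\le c_\varepsilon D(K)$. The result follows because
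\[
(1-\gamma)\sum_{K\in Q}D(K)=2(1-\gamma)\bigl(\cut(Q)+\miss(Q)\bigr)\le\frac2\gamma\cost_\gamma(Q).\qedhere
\]
\end{proof}

\begin{lemma}\label{deletion}
Part (f) holds.
\end{lemma}
\begin{proof}
Let $Q$ be an optimal partition into cliques. Take $K\in Q$, with $n=|K|$ and $D=D(K)$. We show that $\Ex\,\sep(K)\le8.5D$. If $n\le2$, then $\sep(K)\le D$ by Lemma~\ref{cliques}. So let $n\ge3$ and use Lemma~\ref{seed}.

Outside $F$, the candidates are scanned in uniformly random order. Equivalently, all candidates start \emph{live}, and we repeatedly admit a uniformly random live vertex and discard its live non-neighbors. Consider a step with $\ell$ live vertices, and with $w$ non-adjacent live pairs that have exactly one end in $K$. As $K$ is a clique, the expected number of vertices discarded from $K$ at this step is $w/\ell$. The expected number discarded from $Y\setminus K$ is at least $w/\ell$. Summing over the steps, at most $|Y\setminus K|\le d(z)$ vertices of $K$ are discarded in expectation. Hence
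\[
\Ex\,\sep(K)\le\frac{n^2}{2}\Pr(F)+n\bigl(\Ex|R|+\Ex\,d(z)\bigr)\le8.5D.
\]
To finish, use $\cut(\Gamma)\le\cut(Q)+\sum_K\sep(K)$ and $\sum_KD(K)=2\cut(Q)$.
\end{proof}

This completes the proof of Theorem~\ref{main}.

\subsection*{Theory for deterministic methods}
A deterministic method has \emph{ratio} $\rho(n)\ge1$ if its cost is at most $\rho(n)$ times the optimum on every network with $n$ vertices. The \emph{density} of a vertex set is the fraction of its pairs that are edges. We use two known results.

\begin{itemize}
\item The Almost-Exponential Time Hypothesis (Almost-ETH) states that there is no $\delta>0$ for which 3SAT on $n$ variables can be decided in time $O(2^{n^{1-\delta}})$. Assume it, and fix $\delta\in(0,1)$. Then no polynomial-time algorithm, given an $n$-vertex graph and $k\le n$, distinguishes graphs with a $k$-clique from graphs in which every $k$-set has density at most $2^{-(\log n)^{1-\delta}}$ \cite[Theorem 1]{Man}. We quote the 2026 revision of \cite{Man}, which adopts this weaker hypothesis because it reports the Exponential Time Hypothesis itself as refuted.
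\item For every $\delta>0$, it is NP-hard to approximate the maximum clique within a factor $n^{1-\delta}$ \cite{Z}.
\end{itemize}

\begin{theorem}\label{hard}
Fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Fix $\gamma\in(0,1)$. Under Almost-ETH, no deterministic polynomial-time method satisfies Standard Consistency and has ratio $2^{(\log n)^{1-\delta}}$ for $\cost_\gamma$.
\item[(b)] Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time method that returns cliques satisfies Inter-edge Consistency and has ratio $n^{1-\delta}$ for Cluster Deletion.
\end{enumerate}
\end{theorem}

The key point is unconditional. If a consistent method overlooks a large clique, then it still overlooks it after the clique has been made obvious.

\begin{lemma}\label{reduce}
Let $M$ satisfy Standard Consistency and have ratio $\rho=\rho(n)$ for $\cost_\gamma$. Let $N$ have $n$ vertices, and let $s$ be the largest cluster size in $\Gamma=M(N)$.
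\begin{enumerate}
\item[(i)] Every non-singleton cluster of $\Gamma$ has density at least $\gamma/\rho$.
\item[(ii)] If $N$ has a $k$-clique, then $k-1\le3\rho(s-1)$.
\end{enumerate}
Statement (ii) also holds if $M$ returns cliques, satisfies Inter-edge Consistency, and has ratio $\rho$ for Cluster Deletion.
\end{lemma}
\begin{proof}
(i) Let $C$ be a cluster with $e$ edges and $\bar e$ non-adjacent pairs. Delete all edges between clusters, and complete every cluster except $C$. The output is still $\Gamma$, now at cost $\gamma\bar e$. Splitting $C$ into singletons would cost $(1-\gamma)e$. So $\gamma\bar e\le\rho(1-\gamma)e$, which gives $\gamma(e+\bar e)\le\rho e$.

(ii) Let $K$ be a $k$-clique. Complete every cluster, and delete all edges between clusters except those inside $K$. The output is still $\Gamma$, and it cuts at least $k(k-s)/2$ edges. The set $K$ and the nonempty sets $C\setminus K$, for $C\in\Gamma$, partition the new network into cliques and cut at most $k(s-1)$ edges. Thus $k-s\le2\rho(s-1)$, and (ii) follows. If the clusters are already cliques, this argument only deletes edges, which proves the last statement.
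\end{proof}

\begin{proof}[Proof of Theorem~\ref{hard}]
(a) Suppose that such a method exists. Replace its ratio by a polynomial-time computable integer upper bound $\rho$ with $\log\rho=o((\log n)^{1-\delta/2})$. Given $N$ and $2\le k\le n$, run the method and accept exactly when $k-1\le3\rho(s-1)$. By Lemma~\ref{reduce}(ii), we accept whenever $N$ has a $k$-clique.

Conversely, suppose that we accept. Then $s\ge2$, and a largest cluster has density at least $\gamma/\rho$. If $s\ge k$, then by averaging one of its $k$-subsets has at least this density. If $s<k$, pad the cluster to a $k$-set, whose density is at least
\[
\frac\gamma\rho\cdot\frac{s(s-1)}{k(k-1)}\ge\frac{\gamma}{9\rho^3}.
\]
For large $n$ both bounds exceed $2^{-(\log n)^{1-\delta/2}}$. This contradicts the result of \cite{Man} with $\delta/2$ in place of $\delta$.

(b) By Lemma~\ref{reduce}(ii), a largest output cluster is a clique whose size is within a factor $3n^{1-\delta}$ of the maximum. For large $n$ this factor is at most $n^{1-\delta/2}$, so \cite{Z} applies.
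\end{proof}

\section*{Discussion}
\subsection*{Relationship to other work}
The closest work is \cite{WW}, from which we take the axioms and whose possibility theorem we strengthen. Van Laarhoven and Marchiori \cite{LM} study axioms for graph clustering quality functions. Other possibility results change Kleinberg's consistency axiom \cite{SS} or return a hierarchy \cite{KDGT}. We know of no earlier polynomial-time approximation algorithm that satisfies the seven axioms.

Triangle Growth builds on two ideas from correlation clustering. Forming clusters around vertices taken in random order is the idea of the Pivot algorithm of Ailon, Charikar, and Newman \cite{ACN}, and the symmetry argument in Lemma~\ref{deletion} is in the spirit of their analysis. Pivot itself fails Connectivity on a star whose center comes first, and it fails Pair-of-Cliques when an end of the joining edge comes first. That near-cliques suffice for a constant approximation goes back to Bansal, Blum, and Chawla \cite{BBC}. Our contribution is a way of selecting near-cliques that is exactly consistent. Requiring a property for every random outcome, and approximation only in expectation, parallels universal truthfulness in mechanism design \cite{NR}.

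The proof of Lemma~\ref{reduce}(i) adapts the density bound for exact optima in \cite[Theorem 3]{VGW}. The lemma treats a consistent approximation algorithm much like a certified algorithm in the sense of Makarychev and Makarychev \cite{MM}. Hidden cliques were used for a related lower bound, on stable instances of Independent Set, in \cite{AABCD}.

\subsection*{Summary of theoretical results}
Exact optimization is not needed for any of the seven axioms, nor for the cut bounds of CPM. Without the axioms, deterministic constant-factor approximations exist for Cluster Deletion \cite{VGW} and for $\gamma=1/2$ \cite{BBC}, and hence for every fixed $\gamma$. Under the assumptions of Theorem~\ref{hard}, consistency alone rules these out. Theorem~\ref{main} shows that randomness restores a constant factor together with all the axioms. There is no conflict between the theorems, because the networks constructed in Lemma~\ref{reduce} depend on the output, and hence on the marking.

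The factor $1/\gamma$ in Theorem~\ref{main}(e) is necessary for any family of methods that satisfies Connectivity with a single function $f$. Following the argument in the appendix of \cite{WW}, fix $n\ge3$ with $f(n)\ge1$. A path on $n$ vertices must be split, at cost at least $1-\gamma$, while keeping it whole costs at most $\gamma\binom n2$. The ratio is therefore $\Omega(1/\gamma)$ as $\gamma\to0$.

Our proof gives a very large constant $c_\varepsilon$, so parts (d) and (e) are theoretical guarantees. Much smaller ratios are known when the axioms are not required, for example $1.387$ at $\gamma=1/2$ \cite{GS}.

\subsection*{The Resolution Limit}
CPM($\gamma$) prefers to merge two $n$-cliques joined by an edge whenever $\gamma n^2<1$. Triangle Growth separates them for all $n\ge3$. By Theorem~\ref{main}(c), it also returns every clique in a ring of four or more such cliques, which is the example of \cite{FB}. Part (d) extends this to imperfect communities: the expected error on a set $K$ is at most a constant times the average number of partners of its vertices, whatever the size of $K$ and whatever the rest of the network looks like.

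\section*{Conclusion}
The axioms of Willson and Warnow remain compatible when we also require polynomial time, nearly complete clusters, and an expected constant-factor approximation of the CPM cost. Under the stated complexity assumptions, the last requirement cannot be met deterministically.

Several questions remain. The best expected ratio achievable in polynomial time under the seven axioms is unknown, even at $\gamma=1/2$. Our ratio is bounded for each fixed $\gamma$ and for Cluster Deletion, but we have not proved one bound for all $\gamma\in[1/2,1)$. It would also be of interest to know whether constant ratios at a fixed $\gamma$ can be ruled out for deterministic consistent methods assuming only $\mathrm P\ne\mathrm{NP}$.

\section*{Appendix}
\subsection*{Additional proof for Triangle Growth}

\begin{proof}[Proof of Lemma~\ref{growth}]
Put $q=|Y|$ and $\zeta=\eta/10$, and recall that $0<\eta\le1/40$. If $h=0$, every candidate is admitted, so let $h\ge1$. For $v\in Y$, let $Z_v$ be its set of non-neighbors in $Y\setminus\{v\}$, and put
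\[
p(v)=|Z_v|/q,\qquad H=\{v\in Y:p(v)>\eta/2\}.
\]
Since $\sum_vp(v)=2h/q$, we have $|H|\le4h/(\eta q)$. If $|H|>\zeta q$, then $q<40h/(\eta^2q)$ and the lemma is trivial. So assume $|H|\le\zeta q$.

Write $Y_{>i}$ and $Y_{\ge i}$ for the corresponding unions of levels, with $Y_{\ge i}=Y$ for $i\le0$. Put $\mu_i=q(1+\eta)^{-i-1}$. For $i\ge0$, a candidate lies in $Y_{>i}$ with probability $\mu_i/q$ and in $Y_i$ with probability $\eta\mu_i/q$. Call level $i\ge0$ \emph{typical} if $\mu_i\ge40/\eta^2$ and
\begin{equation}\label{typical}
\left|\,|Z\cap Y_{>i}|-\frac{|Z|}{q}\mu_i\right|\le\zeta\mu_i,\qquad
\left|\,|Z\cap Y_i|-\frac{|Z|}{q}\eta\mu_i\right|\le\zeta\eta\mu_i
\end{equation}
for $Z=Y$, for $Z=H$, and for every $Z=Z_v$ with $v\in Y_{\ge i}$. Let $j$ be the least level that is not typical. It exists because $\mu_i\to0$. Let $s$ be the least integer with $(1+\eta)^s\ge4/\eta$, so that $s\ge1$ and $(1+\eta)^{s+1}\le5/\eta$.

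\medskip\noindent\textbf{Step 1: if $Y_{\ge j-s}$ is a clique, then all of $Y\setminus H$ is admitted.}
As $Y$ is not a clique, $j-s\ge1$. All of $Y_{\ge j-s}$ is admitted, since it forms a clique with $S$ and is treated first. Level $j-s$ is typical, so the first inequality in (\ref{typical}) gives $p(v)\le\zeta$ for every $v\in Y_{\ge j-s}$.

We show by downward induction that the following hold at the start of each level $i<j$, and at the end of the procedure, which we count as $i=-1$:
\begin{equation}\label{invariant}
Y_{>i}\setminus H\subseteq C,\qquad p(c)\le2\eta\ \text{ for all }c\in C\setminus S,\qquad u\le2\mu_{j-1}.
\end{equation}
For $i=j-1$, the first two statements have just been shown, and
\[
u\le1+|Y_{>j-1}|\le1+(1+\zeta)\mu_{j-1}\le2\mu_{j-1}.
\]

Assume (\ref{invariant}) at a level $i$ with $0\le i<j$, and write $\mu=\mu_i$. By (\ref{typical}), we have $|H\cap Y_{>i}|\le2\zeta\mu$ and $|H\cap Y_i|\le2\zeta\eta\mu$. Since $|S|=3\le\zeta\mu$, it follows that
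\[
(1-3\zeta)\mu\le k\le(1+2\zeta)\mu.
\]
Consequently
\[
|P|\le|Y_i|\le(1+\zeta)\eta\mu<(1+\eta)\eta(1-3\zeta)\mu\le b.
\]
So there is no Overflow, and $u$ is unchanged. If $i\ge j-s$, then all of $Y_i$ is admitted and has $p\le\zeta$, so (\ref{invariant}) persists. If $i<j-s$, we make four observations.
\begin{itemize}
\item The Closed rule does not apply, because $\eta k\ge\eta\mu/2\ge\eta(1+\eta)^s\mu_{j-1}/2\ge2\mu_{j-1}\ge u$.
\item Each $v\in Y_i\setminus H$ has at most $(\eta/2+\zeta)\mu\le\eta k$ non-neighbors in $C$. Hence $Y_i\setminus H\subseteq P$.
\item Each $v\in P$ satisfies
\[
(p(v)-\zeta)\mu\le|Z_v\cap Y_{>i}|\le\eta k+|H\cap Y_{>i}|\le\bigl(\eta(1+2\zeta)+2\zeta\bigr)\mu,
\]
and so $p(v)\le2\eta$.
\item Let $c\in C$, and put $Z_c=\emptyset$ if $c\in S$. The number of neighbors of $c$ in $P$ is at least
\[
|Y_i|-|H\cap Y_i|-|Z_c\cap Y_i|\ge(1-4\zeta-2\eta)\eta\mu\ge(1-3\eta)(1+2\zeta)\eta\mu\ge(1-3\eta)\eta k.
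\]
\end{itemize}
So the Pass rule applies, exactly $P$ is admitted, and (\ref{invariant}) persists. The case $i=-1$ proves Step 1.

\medskip\noindent\textbf{Step 2: $Y_{\ge j-s}$ fails to be a clique with probability $O(\eta^{-12}h/q^2)$.}
If it is not a clique, then there are a non-adjacent pair $x,y$ and an atypical level $i$ with $x,y\in Y_{\ge i-s}$. Fix $x$, $y$, and $i$, and write $\mu=\mu_i$. Then
\begin{equation}\label{pair}
\Pr(x,y\in Y_{\ge i-s})\le(1+\eta)^{2(s-i)}\le\frac{25\mu^2}{\eta^2q^2}.
\end{equation}
Put $\alpha=\eta^3/1200$. We claim that, conditionally on any levels of $x$ and $y$,
\begin{equation}\label{atypical}
\Pr(i\text{ is atypical})\le8(1+\mu)e^{-\alpha\mu}.
\end{equation}
If $\mu<40/\eta^2$, the right side exceeds $1$. Otherwise, removing $x$ and $y$ from a set $Z$ changes each deviation in (\ref{typical}) by at most $2\le\zeta\eta\mu/2$. The remaining counts are sums of independent indicators. For such a sum $X$ with $\Ex X\le\nu$, the Chernoff bound gives
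\[
\Pr(|X-\Ex X|\ge\theta\nu)\le2e^{-\theta^2\nu/3}\qquad(0<\theta\le1).
\]
Take $\theta=\zeta/2$, with $\nu=\mu$ for the first count and $\nu=\eta\mu$ for the second. A fixed set $Z$ then violates (\ref{typical}) with probability at most $4e^{-\alpha\mu}$. For $Z=Z_v$, this event is independent of the level of $v$, because $v\notin Z_v$. The expected number of sets to be tested is at most $4+(1+\eta)\mu\le2\mu$. A union bound proves (\ref{atypical}).

Multiply (\ref{pair}) by (\ref{atypical}), and sum over the $h$ pairs and over all levels. The failure probability is at most
\[
\frac{200h}{\eta^2q^2}\sum_{i\ge0}\mu_i^2(1+\mu_i)e^{-\alpha\mu_i}.
\]
Each interval $[2^\ell,2^{\ell+1})$ with $\ell\in\mathbb Z$ contains $O(1/\eta)$ of the numbers $\mu_i$. The sum is therefore $O(\eta^{-1}\alpha^{-3})=O(\eta^{-10})$, with an absolute implied constant. This proves Step 2.

\medskip
By the two steps, the expected number of candidates not admitted is at most
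\[
|H|+q\cdot O(\eta^{-12}h/q^2)=O(\varepsilon^{-12})\,h/q.\qedhere
\]
\end{proof}

\end{document}
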